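# Mono-Partite Matching in a Bandit Setting: A Logarithmic Rate Independent of the Number of Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the repeated pairing of $2L$ players with rank-1 Bernoulli rewards and semi-bandit feedback. Rodet and Gaudel (2022) bound the regret by $O(\frac L\Delta\log T)$, where $\Delta$ is the minimum reward gap, and then refine the constant. They assume a strict order between the optimal couples and ask whether this assumption can be removed. We remove both the assumption and the factor $L$ from the leading term. A polynomial-time algorithm that does not know the horizon has regret at most $(C+o(1))\log T$ on every instance with positive parameters, ties included, for an explicit constant $C\le 4/\Delta$. It also satisfies a finite-time bound with universal constants. Under the strict order, $C$ is at least 16 times smaller than the refined constant, and can be smaller by a factor of order $L$. Finally, on every strictly ordered instance with positive parameters bounded away from 1, we prove that $C$ is optimal up to a constant factor. This factor tends to one in a small-gap limit.

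## 1. Introduction

Consider a gaming platform that splits its $2L$ players into couples at each round. Player $i$ accepts a proposed game with an unknown probability $\theta_i$, and a game takes place only if both players accept. The platform sees which games took place and wants as many as possible. It should therefore sort the players and pair them consecutively. To learn the order, it must sometimes propose worse matchings.

Sentenac et al. (2021) obtain a regret $O(\frac{L\log L}{\Delta}\log T)$ for this problem. Rodet and Gaudel (2022) explore only around a current leader, which gives $O(\frac L\Delta\log T)$, and they sharpen the constant by comparing players instead of matchings. Their bounds require a strict order between couples, contain an unspecified $O(\log\log T)$ term, and come without a lower bound.

We improve on these results in three ways.

1. **A smaller rate.** We reach the regret $(C(\theta)+o(1))\log T$, where $C(\theta)\le4/\Delta$ is explicit, and we give a bound valid at every horizon (Theorem 5).
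2. **No strict order.** The finite-time bound holds for all $\theta\in[0,1]^{2L}$, which answers the question left open by Rodet and Gaudel. The rate $4/\Delta$ only requires that at most two parameters vanish, and it is impossible without a restriction on zeros.
3. **A matching lower bound.** On strictly ordered instances in $(0,1)^{2L}$, the best possible coefficient of $\log T$ is
$$\sum_{k=1}^{L-1}\frac{1-\theta_{2k+2}/\theta_{2k-1}}{1-\theta_{2k+1}/\theta_{2k}},$$
up to a factor depending only on the largest parameter. In a small-gap limit it is equivalent to $C(\theta)$ (Theorem 6).

Section 2 gives the setting and Section 3 the related work. Section 4 establishes the structural properties behind the algorithm of Section 5. Section 6 contains the regret analysis, and Section 7 compares the bounds on examples.

## 2. Setting

Let $L\ge2$ and $[n]=\{1,\dots,n\}$. An instance is a vector $\theta\in[0,1]^{2L}$. A *matching* is a partition of $[2L]$ into couples. At round $t$ the algorithm plays a matching $a(t)$. For each couple $\{i,j\}\in a(t)$ it observes an independent Bernoulli variable of mean $\theta_i\theta_j$. The algorithm knows only $L$. In the analysis we number the players so that $\theta_1\ge\dots\ge\theta_{2L}$.

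Let $\mu_a=\sum_{\{i,j\}\in a}\theta_i\theta_j$, $a^*=\{\{2k-1,2k\}:k\in[L]\}$ and $\Delta_a=\mu_{a^*}-\mu_a$. A couple *covers* a real number lying strictly between its two parameters. Let $N_a(x,z)$ count the couples of $a$ that cover both $x$ and $z$, and let $D_a=N_a-N_{a^*}$.

**Lemma 1 (Gap formula).** *For every matching $a$, $D_a\ge0$ and $\Delta_a=\frac12\iint D_a$. In particular, $a^*$ is optimal.*

*Proof.* We have $\iint N_a=\sum_{\{i,j\}\in a}(\theta_i-\theta_j)^2=\sum_i\theta_i^2-2\mu_a$, which gives the formula. The function $N_{a^*}(x,z)$ vanishes unless $x$ and $z$ lie in the same interval $(\theta_{2k},\theta_{2k-1})$, where it equals 1. An odd number of players lie above that interval, so some couple of $a$ covers all of it. ∎

The regret is $R(T)=\mathbb E\sum_{t\le T}\Delta_{a(t)}$. We assume that some matching is suboptimal, and write $\Delta$ for the smallest positive $\Delta_a$. Exchanges of two players connect all matchings and change the reward by at most 1, so $\Delta\le1$.

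The following assumption of Rodet and Gaudel is used only in our lower bounds and comparisons.

**Assumption 1 (Inter-pair strict order).** $\theta_{2k}>\theta_{2k+1}$ for all $k\in[L-1]$.

Let $P_k=\theta_{2k-1}\theta_{2k}$. For each $k\in[L-1]$, the matching $a^*$ has two *neighbors*, obtained by re-pairing the players $2k-1,\dots,2k+2$. For such a neighbor $a$, let $u_a\ge v_a$ be the means of its two new couples. Then
$$P_{k+1}\le v_a\le u_a\le P_k,\qquad u_av_a=P_kP_{k+1}.\tag{1}$$
Let $\mathcal N$ be the set of neighbors with $\Delta_a>0$. With $k$ the index attached to $a$, define
$$I_a=\mathrm{kl}(u_a,P_k)+\mathrm{kl}(v_a,P_{k+1}),\qquad C(\theta)=\sum_{a\in\mathcal N}\frac{\Delta_a}{I_a},\qquad H(\theta)=\sum_{a\in\mathcal N}\frac{P_k-v_a}{P_k-u_a}.$$
Here $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. We use the standard bounds $(\sqrt p-\sqrt q)^2\le\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}$, and $\mathrm{kl}(p,q)\ge\frac{(q-p)^2}{2q}$ for $p<q$.

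Finally, let $\xi$ be the minimum of $\theta_{2L-2}$ and of all positive differences $\theta_i-\theta_j$ with $\{i,j\}\notin a^*$. It will appear only inside a logarithm.

**Lemma 2 (Size of the constants).** *For $a\in\mathcal N$, $\Delta_a=(P_k-u_a)(P_k-v_a)/P_k$. Moreover, $C(\theta)\le2H(\theta)\le4/\Delta$. Under Assumption 1, $\xi\ge\Delta$ and*
$$\sum_{k<L}h_k\le H(\theta)\le2\sum_{k<L}h_k,\qquad\text{where } h_k=\frac{1-\theta_{2k+2}/\theta_{2k-1}}{1-\theta_{2k+1}/\theta_{2k}}.$$

*Proof.* The identity follows from $\Delta_a=P_k+P_{k+1}-u_a-v_a$ and (1). Hence
$$\frac{\Delta_a}{I_a}\le\frac{2P_k\Delta_a}{(P_k-u_a)^2}=2\,\frac{P_k-v_a}{P_k-u_a}=\frac{2(P_k-v_a)^2}{P_k\Delta_a}\le\frac{2(P_k-P_{k+1})}{\Delta}.$$
There are two neighbors per index, and the last expression telescopes.

Under Assumption 1, exchanging $2k$ and $2k+1$ costs $(\theta_{2k-1}-\theta_{2k+2})(\theta_{2k}-\theta_{2k+1})>0$. Thus $\Delta\le\min_k(\theta_{2k}-\theta_{2k+1})=\xi$. This neighbor contributes $h_k$ to $H$. The other neighbor contributes at most $h_k$, because its two means lie between those of the first. ∎

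## 3. Related Work

Sentenac et al. (2021) introduced the problem. Their algorithm splits the players into ordered clusters, and their bound assumes a unique optimal matching. Our search procedure borrows this splitting principle. It compares players with the statistic of TopRank (Lattimore et al., 2018).

For a general structured bandit, the optimal coefficient of $\log T$ is the value of an optimization problem (Graves and Lai, 1997). Komiyama et al. (2017) study it for bipartite rank-1 ranking. The generic algorithms of Combes et al. (2017) and Dong and Ma (2022) attain it under regularity conditions that include a unique optimal action. Where they apply, their asymptotic constant cannot be improved. However, they leave its value implicit, and they sample and optimize over all actions, of which there are $(2L-1)!!$ here. Our theorems evaluate this constant up to an explicit factor, with an algorithm that is polynomial in $L$ and tolerates ties. The idea of finding a candidate at moderate confidence and then verifying it appears in Karnin (2016) and in Dong and Ma (2022).

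### 3.1. Unimodality

In a unimodal bandit, only the neighbors of the best arm contribute to the logarithmic regret (Combes and Proutière, 2014). This principle has been applied to rank-1 bandits (Trinh et al., 2020) and to ranking (Gauthier et al., 2021, 2022).

The neighborhood used here is that of Rodet and Gaudel (2022), as is the idea of comparing a new couple with the better of the two couples it replaces. In our notation, the sum in their sharper theorem, taken over all labelings of consecutive couples, is at least
$$C_{\rm RG}(\theta)=\sum_{a\in\mathcal N}\frac{8\Delta_a}{(P_k-u_a)^2}.$$
By Pinsker's inequality and the proof of Lemma 2, each term of $C(\theta)$ is smaller than the corresponding term of $C_{\rm RG}(\theta)$ by a factor of at least $\max(16,4/P_k)$.

## 4. Methodology

Tied players cannot be ranked, so we work with *ordered partitions* $\Pi=(B_1,B_2,\dots)$ of the players. The block $B_1$ occupies the first $|B_1|$ positions, $B_2$ the next $|B_2|$, and so on. An *arrangement* $\sigma$ of $\Pi$ assigns a player $\sigma(p)$ to each position $p$, with every block on its own positions. Playing $\sigma$ means pairing the positions $2k-1$ and $2k$ for each $k$. We write $\Gamma(\Pi)$ for the largest gap of an arrangement of $\Pi$.

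A *couple block* is a block occupying exactly two positions $2k-1,2k$. The partition is *valid* if each player has a strictly larger parameter than all players of later blocks. It is *final* if it is valid and every block is either a couple block or made of tied players. A final partition has $\Gamma(\Pi)=0$.

Play a uniformly random arrangement of $\Pi$. Let $c_i$ be the outcome of the couple containing $i$, and let $\nu_i=\mathbb Ec_i$. Consider a block $B$ of size $b\ge2$. Its first position is paired outside $B$ if it is even, and its last position is paired outside $B$ if it is odd. Let $o\le2$ be the number of these outside partners and $e$ the expected sum of their parameters.

Two given members of $B$ are paired with probability $\omega=\frac{b-o}{b(b-1)}$. Note that $\omega\ge\frac2{3b}$ if $b\ge3$, and $\omega\le\frac1b$ if $o\ge1$. Since $c_i=c_j$ when $i$ and $j$ are paired, distinct $i,j\in B$ satisfy
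$$\nu_i-\nu_j=(\theta_i-\theta_j)\kappa_{ij},\qquad\mathbb E|c_i-c_j|\le2\kappa_{ij},\qquad\kappa_{ij}=\omega\sum_{h\in B\setminus\{i,j\}}\theta_h+\frac eb\le1.\tag{2}$$

Our first structural lemma says that a valid partition causes regret only while it reveals a difference inside a block.

**Lemma 3 (Price of a valid partition).** *Let $\gamma_r=\theta_r-\theta_{r+1}$. There is a set $\mathcal R\subseteq\{r:\gamma_r>0\}$ with $\sum_{r\in\mathcal R}1/\gamma_r\le5/\Delta$ such that every valid $\Pi$ satisfies*
$$\Gamma(\Pi)\le21L\sum_{\substack{r\in\mathcal R\\ r,\,r+1\text{ in the same block}}}(\nu_r-\nu_{r+1}).$$
*If $\Pi$ is valid and not final, two players of some block satisfy $\nu_i-\nu_j\ge\xi^2/(3L)$.*

*Proof.* Call $r$ a *step* if $\gamma_r>0$. Let $r^-$ and $r^+$ be the previous and next steps, replaced by $0$ and $2L$ when they do not exist. Let $w_r$ be the sum of $\gamma$ over $r$ and the (at most) two nearest steps on each side. Put $\mathcal R=\{r:\gamma_rw_r\ge\Delta\}$. Then $\sum_{r\in\mathcal R}1/\gamma_r\le\sum_rw_r/\Delta\le5/\Delta$.

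*Steps outside $\mathcal R$.* We use three modifications of $a^*$.

- For an even step $s$, exchanging $s$ and $s+1$ costs $\gamma_s(\gamma_{s-1}+\gamma_s+\gamma_{s+1})$. Hence $\Delta\le\gamma_sw_r$ for every step $r\in\{s^-,s,s^+\}$.
- For consecutive odd steps $r<s$, replacing $\{r,r+1\},\{s,s+1\}$ by $\{r,s+1\},\{r+1,s\}$ costs $\gamma_r\gamma_s$. Hence $r,s\in\mathcal R$.
- For an odd step $r$ with $r-r^-\ge3$ and $r^+-r\ge3$, re-pairing $\{r-2,r-1\},\{r+2,r+3\}$ costs $\gamma_r^2$. Hence $r\in\mathcal R$.

So a step $r\notin\mathcal R$ is odd, $r^-$ and $r^+$ are even, and one of them is at distance 1 from $r$. Moreover, any step $s\in\{r^-,r^+\}$ lies in $\mathcal R$ and has $\gamma_s\ge\Delta/w_r>\gamma_r$.

*Discarding these steps.* By validity, the block on positions $p,\dots,q$ is $B=\{p,\dots,q\}$. Call $B$ *inert* if it has no outside partner and all its members but at most one are tied. The order within an inert block does not affect the reward.

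Let $B$ be non-inert, and let $r\notin\mathcal R$ be a step with $p\le r<q$. Some $s\in\{r^-,r^+\}$ satisfies $p\le s<q$, since otherwise $B=\{r^-+1,\dots,r^+\}$ would be inert. As $s$ is even, either $s-1\in B$ or $B$ has an outside partner from the previous block. In both cases $\kappa_{s,s+1}\ge\omega\theta_{s-1}$. Hence
$$\kappa_{r,r+1}\le\kappa_{s,s+1}+\omega(\theta_s+\theta_{s+1})\le3\kappa_{s,s+1},$$
and $\nu_r-\nu_{r+1}\le3(\nu_s-\nu_{s+1})$. Each $s$ serves at most two steps $r$, so
$$\nu_p-\nu_q\le7\sum_{r\in\mathcal R,\ p\le r<q}(\nu_r-\nu_{r+1}).\tag{3}$$

*Sorting the blocks.* Start from any arrangement and sort its blocks one at a time, from the first to the last. This ends at $a^*$, and singletons and inert blocks bring no gain.

Let $B=\{p,\dots,q\}$ be neither a singleton nor a couple block, and put $W=\theta_p-\theta_q$. Let $E$ consist of $p+1,\dots,q-1$, together with $p-1$ if $p$ is even. This set is nonempty. Subtracting $\theta_q$ from all parameters leaves reward differences unchanged. After this subtraction, the couples meeting $B$ are worth at least $-W\theta_q$ before $B$ is sorted, and at most $W\sum_{h\in E}(\theta_h-\theta_q)$ afterwards. By (2), $\kappa_{pq}\ge\frac1{3L}\sum_{h\in E}\theta_h$. The gain is therefore at most
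$$W\sum_{h\in E}\theta_h\le3L(\nu_p-\nu_q).\tag{4}$$
Combining (3) and (4) gives the bound on $\Gamma(\Pi)$.

If $\Pi$ is not final, some block of this kind has $W>0$, hence $W\ge\xi$. Its set $E$ contains an index at most $2L-2$, so the left side of (4) is at least $\xi^2$. ∎

The second lemma takes the place of unimodality: validity can be checked locally, even with ties. A *test* of $\Pi$ is a pair of positions $(p,q)$ in different blocks, with $p\in\{2k-1,2k\}$ and $q\in\{2k+1,2k+2\}$ for some $k$.

**Lemma 4 (Local certificate).** *Let $\Pi$ be an ordered partition in which no two positions $2k-1,2k$ are both singleton blocks. Let $\sigma$ be an arrangement of $\Pi$, $y_p=\theta_{\sigma(p)}$ and $0<\varepsilon\le1/(20L^2)$. Suppose that*

1. *$|\nu_i-\nu_j|\le\varepsilon^3$ whenever $i,j$ share a block;*
2. *$y_p\ge\varepsilon$ for all $p\le2L-2$;*
3. *$y_p-y_q\ge\varepsilon$ for every test $(p,q)$.*

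*Then $\Pi$ is valid.*

*Proof.* Consider a block on positions $p,\dots,q$ with $p<q$ that is not a couple block. Let $j=\sigma(q)$ and let $i$ be another member. If $p$ is even, a random arrangement puts $\sigma(p-1)$ at position $p-1$ with probability at least $1/(2L)$, so $\kappa_{ij}\ge\varepsilon/(4L^2)$. If $p$ is odd, the block has at least three members and $p+1\le2L-2$. One of $\sigma(p),\sigma(p+1)$ differs from both $i$ and $j$, so $\kappa_{ij}\ge\varepsilon/(3L)$. In both cases $|\theta_i-\theta_j|\le4L^2\varepsilon^2\le\varepsilon/5$. Thus, outside couple blocks, two parameters of one block differ by at most $2\varepsilon/5$.

Now take consecutive blocks $B,B'$, with $B$ ending at position $r$, and take $i\in B$, $j\in B'$. We claim that some test $(p,q)$ has $|\theta_i-y_p|\le2\varepsilon/5$ and $|\theta_j-y_q|\le2\varepsilon/5$.

If $r$ is even, all four pairs in $\{r-1,r\}\times\{r+1,r+2\}$ are tests. Choose for $p$ the position of $i$ if $B$ is a couple block, and $r$ otherwise. Choose $q$ likewise. If $r$ is odd, neither block is a couple block and one of them has at least two members. Choose $(r-1,r+1)$ if $|B|\ge2$, and $(r,r+2)$ otherwise.

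The claim gives $\theta_i-\theta_j\ge\varepsilon/5>0$. ∎

## 5. SplitCheck Algorithm

The algorithm runs in epochs indexed by integers $n\ge n_0$. Here $n_0=O(\log L)$ is the smallest integer such that
$$2^{n/8}\ge31L^2n\quad\text{for all }n\ge n_0.\tag{5}$$
We set $\varepsilon_n=2^{-n/8}$ and $\beta(n,m)=\log\big(2^nL^2n^3(m+1)^4\big)$.

**Procedure Split$(\Pi,n)$.** Set all $S_{ij}$ and $V_{ij}$ to zero. Repeat the following steps for $2^n$ rounds, then return the current partition.

1. Play a uniformly random arrangement of the current partition.
2. For all $i,j$ in a common block, add $c_i-c_j$ to $S_{ij}$ and $|c_i-c_j|$ to $V_{ij}$. Write $i\succ j$ if $S_{ij}>4\sqrt{nV_{ij}}$.
3. As long as some block divides into nonempty parts $A,A'$ with $i\succ j$ for all $i\in A$ and $j\in A'$, replace it by $(A,A')$.

A *stage* consists of one search epoch followed by control epochs, until one of them rejects. The first stage starts at index $n_0$.

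**Search epoch $n$.** Let $\Pi$ be the output of Split$(([2L]),n)$. Whenever positions $2k-1,2k$ are both singleton blocks, merge them. Fix an arrangement $\sigma$ of $\Pi$, called the *leader*. Both $\Pi$ and $\sigma$ are kept for the whole stage. Go to control epoch $n+1$.

The *matching of a test* $(p,q)$ is the leader with positions $p$ and $q$ exchanged. Let $p',q'$ be the positions paired with $p,q$, so that $\{p,p'\}=\{2k-1,2k\}$. With $y_p=\theta_{\sigma(p)}$, the two new couples have means $u=y_{p'}y_q$ and $v=y_py_{q'}$.

Let $m$ count the plays of this matching in step 3 below since the stage began, and let $\hat u,\hat v$ be the corresponding empirical means. Two tests with the same matching share these samples. Using the estimates $\hat P_k$ of step 2 below, the statistic of the test is
$$Z=m\cdot\min\big\{\mathrm{kl}(\hat u,u')+\mathrm{kl}(\hat v,v'):\ u',v'\in[0,1],\ u'\ge\hat P_k-2\varepsilon_n,\ v'\le\hat P_{k+1}+2\varepsilon_n\big\},$$
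with $Z=0$ when $m=0$.

**Control epoch $n$.**

1. Run Split$(\Pi,n)$ to its end. Reject if it made a split.
2. Play the leader $2^n$ times, and let $\hat P_k$ be the empirical mean of its $k$-th couple over these rounds. Reject if $\hat P_k<2\varepsilon_n$ for some $k<L$.
3. For each test in turn, while $Z<\beta(n,m)$: reject if $m\ge6n/\varepsilon_n^2$, and otherwise play the matching of the test once.

After a rejection, a new stage starts with search epoch $2n$. Otherwise the algorithm goes to control epoch $n+1$.

**Remark (Length of an epoch).** In epoch $n$ we always have $m\le6n/\varepsilon_n^2+1$. By (5), $2L(m+1)\le2^{n/2}$. Hence $\beta(n,m)\le3n$, and the epoch lasts between $2^n$ and $3\cdot2^n$ rounds.

**Remark (Algorithmic complexity).** The minimum defining $Z$ is obtained by clipping $\hat u$ and $\hat v$ to their allowed intervals. In Split, the part $A$ is necessarily a prefix of the block sorted by number of successes. Each round, and each of the fewer than $2L$ splits of a call, therefore takes $O(L^2)$ operations.

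## 6. Theoretical Analysis

We state both main results first.

**Theorem 5 (Upper bound on the regret of SplitCheck).** *There is a universal constant $c$ such that, for every $\theta\in[0,1]^{2L}$ and every $T\ge2$,*
$$R(T)\le280\,H(\theta)\log T+c\,\frac L\Delta\log\big(L\min\{T,1/\xi\}\big),$$
*with $1/0=\infty$. If $\theta_{2L-2}>0$, then*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le C(\theta)\le\frac4\Delta.$$

In particular, $R(T)=O(\frac L\Delta\log(LT))$ on every instance. Assumption 1 implies $\theta_{2L-2}>0$, and under it Lemma 2 gives $R(T)=O\big(\frac1\Delta\log T+\frac L\Delta\log\frac L\Delta\big)$.

An algorithm is *consistent* if its regret is $o(T^\eta)$ for every $\eta>0$ and every instance, sorted or not. SplitCheck is consistent.

**Theorem 6 (Lower bound assuming inter-pair strict order).** *Consider a consistent algorithm and an instance $\theta\in(0,1)^{2L}$ satisfying Assumption 1.*

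*(a) We have*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{(1-\theta_1)^2}{32}H(\theta)\ge\frac{(1-\theta_1)^2}{64}C(\theta).$$

*(b) Let $\bar\theta\in(0,1)^{2L}$ be sorted, with $\bar\theta_{2k-1}>\bar\theta_{2k}$ for all $k$ and $\bar\theta_{2k}=\bar\theta_{2k+1}$ for at least one $k$. As $\theta\to\bar\theta$, the limit inferior is at least $(1-o(1))\,C(\theta)$, uniformly over consistent algorithms.*

### 6.1. Upper bound

The proof shows that (1) a call to Split is cheap, (2) wrong partitions are rejected and final ones are kept, and (3) any stage has a moderate cost. The leading term then comes from the tests of the last stage.

**Lemma 7 (Guarantees of Split).** *For any $\Pi$ and $n\ge n_0$, the following hold during Split$(\Pi,n)$ with probability at least $1-4^{-n}$.*

1. *Every split places strictly larger parameters first.*
2. *If $\Pi$ is valid, the gaps of the played matchings sum to $O(Ln/\Delta)$.*
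3. *In some round, $|\nu_i-\nu_j|\le\varepsilon_n^3$ for all $i,j$ sharing a block.*

*Proof.* Fix $i\ne j$ and drop these indices. Let $X\in\{-1,0,1\}$ be the increment of $S$ in a round, which is zero once $i$ and $j$ are separated. Let $M$ be the running sum of its conditional expectations.

Suppose $\theta_i\le\theta_j$. For $0<z\le\frac12$ we have $e^{zX-z^2|X|}\le1+zX$, so $e^{zS-z^2V}$ is a supermartingale. By Ville's inequality, except with probability $ne^{-3n}$, we have $zS-z^2V<3n$ at all times and for all $z\in\{2^{-1},\dots,2^{-n}\}$. If $i\succ j$, then $2^{-n}\le S/(2V)\le\frac12$, so one of these $z$ lies in $[S/(4V),S/(2V)]$. It gives $zS-z^2V\ge3S^2/(16V)>3n$, a contradiction. This proves item 1.

Suppose $\gamma=\theta_i-\theta_j>0$, and put $z=\gamma/8$. Then $e^{-zX+z^2|X|}\le1-zX+2z^2|X|$. By (2), the conditional expectations satisfy $\mathbb E|X|\le2\,\mathbb EX/\gamma$. So $e^{-zS+z^2V+zM/2}$ is a supermartingale. Except with probability $e^{-3n}$, we thus have $zS-z^2V\ge zM/2-3n$ at all times. Then $M>112n/\gamma$ implies $S>4n/z+zV\ge4\sqrt{nV}$, that is, $i\succ j$.

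The total failure probability is at most $4L^2ne^{-3n}\le4^{-n}$. Assume that no failure occurs. Call $(i,j)$ *adjacent* in a round if they share a block, $\theta_i>\theta_j$, and no member of the block has a parameter strictly in between. We claim that
$$\sum_{\text{rounds where }(i,j)\text{ is adjacent}}(\nu_i-\nu_j)\le\frac{113n}{\theta_i-\theta_j}.\tag{6}$$
Otherwise $M_{ij}>112n/(\theta_i-\theta_j)$ before the last such round. Within a block, $\nu$ is nondecreasing in $\theta$. So all members $i',j'$ with $\theta_{i'}\ge\theta_i$ and $\theta_{j'}\le\theta_j$ have $M_{i'j'}\ge M_{ij}$, and hence $i'\succ j'$. The block would already have been split.

If $\Pi$ is valid, all later partitions are valid by item 1. Lemma 3 and (6) bound the sum of the gaps by $21L\cdot113n\cdot5/\Delta$, which is item 2.

If item 3 fails, every round has an adjacent pair with $\theta_i-\theta_j\ge\nu_i-\nu_j\ge x$, where $x=\varepsilon_n^3/(2L)$. By (6), each of the fewer than $2L^2$ pairs plays this role at most $113n/x^2$ times. Then $2^n\le904L^4n\,2^{3n/4}$, contradicting (5). ∎

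We may suppose that the samples of step 3 are read from independent i.i.d. sequences, one for each test matching of each stage. An epoch $n$ is *good* if its call to Split satisfies the three items of Lemma 7 and, in the case of a control epoch:

- every computed $\hat P_k$ is within $\varepsilon_n$ of $y_{2k-1}y_{2k}$;
- for every test matching and every $m\ge1$, its first $m$ samples satisfy $m[\mathrm{kl}(\hat u,u)+\mathrm{kl}(\hat v,v)]<\beta(n,m)$.

By Hoeffding's inequality and (5), the first condition fails with probability at most $2L\exp(-2\cdot2^{3n/4})\le4^{-n}$.

For the second condition, each of the $(m+1)^2$ values of $(\hat u,\hat v)$ has probability at most $\exp(-m[\mathrm{kl}(\hat u,u)+\mathrm{kl}(\hat v,v)])$. A given $m$ therefore fails with probability at most $(m+1)^2e^{-\beta(n,m)}$. Summing over $m$, over at most $2L$ matchings, and over at most $n$ possible starting indices of the stage gives
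$$\mathbb P(\text{epoch }n\text{ takes place and is not good})\le2\cdot4^{-n}+\frac2{2^nLn^2}\le\frac3{2^nLn^2}.\tag{7}$$

**Lemma 8 (Duration of a test).** *In a good control epoch $n$, consider a test with $G=y_{p'}(y_p-y_q)>0$. It causes a play only when $m<216n/G^2$. If $G\ge6\varepsilon_n$, it causes a play only when $m<192\,n\,y_py_{p'}/G^2$, and it does not reject.*

*Proof.* If $G<6\varepsilon_n$, a play requires $m<6n/\varepsilon_n^2<216n/G^2$.

Otherwise put $P=y_py_{p'}=u+G$. Every $u'$ allowed in $Z$ satisfies $u'\ge P-3\varepsilon_n\ge u+G/2$, so $\sqrt{u'}-\sqrt u\ge G/(4\sqrt P)$. If $m\ge192nP/G^2$, then $|\sqrt{\hat u}-\sqrt u|\le\sqrt{3n/m}\le G/(8\sqrt P)$. Hence $Z\ge mG^2/(64P)\ge3n\ge\beta(n,m)$. Since $192nP/G^2\le6n/\varepsilon_n^2$, the test does not reject. ∎

Let $n^*$ be the smallest $n\ge n_0$ with $\varepsilon_n\le\xi^2/6$. Thus $n^*=O(\log(L/\xi))$, with $n^*=\infty$ if $\xi=0$.

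**Lemma 9 (Rejections).** *(a) If epoch $n$ is good and does not reject, the partition of its stage is valid. It is final if moreover $n\ge n^*$.*

*(b) A good control epoch $n\ge n^*$ whose partition is final does not reject.*

*Proof.* (a) For a search epoch, validity follows from item 1 of Lemma 7. For a control epoch, we check the hypotheses of Lemma 4 with $\varepsilon=\varepsilon_n$. No split occurred, so item 3 of Lemma 7 gives the first one. Step 2 gives $y_{2k-1}y_{2k}\ge\varepsilon_n$ for $k<L$, hence the second. If a test had $y_p-y_q<\varepsilon_n$, its true means would satisfy $u\ge\hat P_k-2\varepsilon_n$ and $v\le\hat P_{k+1}+2\varepsilon_n$. Then $Z<\beta(n,m)$ for every $m$, and the epoch would reject. This gives the third.

If $n\ge n^*$, then $\varepsilon_n^3<\xi^2/(3L)$. By Lemma 3, the partition used in the round given by item 3 of Lemma 7 is final. Correct splits and the merging of singletons preserve validity and finality.

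(b) A block of tied players is not split, by item 1 of Lemma 7. A couple block is not split because its statistic $S$ stays at zero. Since $\Pi$ is final, the $k$-th couple of the leader carries the parameters $\theta_{2k-1},\theta_{2k}$. Hence $\hat P_k\ge\xi^2-\varepsilon_n\ge2\varepsilon_n$ for $k<L$, and every test has $G\ge\xi^2\ge6\varepsilon_n$. Lemma 8 concludes. ∎

Call an epoch *regular* if it is a good search epoch, or a good control epoch preceded by a good epoch.

**Lemma 10 (Cost of a stage).** *In any stage, the gaps of the matchings played in regular epochs of index at most $n$ sum to $O(Ln/\Delta)$.*

*Proof.* Lemma 7 handles the search epoch. If the stage has a regular control epoch, $\Pi$ is valid by Lemma 9(a). At most one control epoch makes a split. It ends after step 1, so Lemma 7 handles it too.

Let $n'\le n$ be the last of the remaining regular epochs, and write $\Gamma=\Gamma(\Pi)$. All $2^{n'}$ rounds of its step 1 use $\Pi$. We take goodness to include the event on which (6) holds, as the proof of Lemma 7 allows. Lemma 3 and (6) then give $2^{n'}\Gamma=O(Ln/\Delta)$. The remaining epochs last at most $6\cdot2^{n'}$ rounds in total, so their rounds of gap at most $2\Gamma$ cost $O(Ln/\Delta)$.

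Any other round plays the matching of a test. Its gap is that of the leader plus $x=(y_{p'}-y_{q'})(y_p-y_q)$. By validity $y_p>y_q$, so $x\le G$. As the gap exceeds $2\Gamma$, we have $x>\Gamma$, and the gap lies between $\Delta$ and $2G$. By Lemma 8, all plays caused by this test cost at most $2G(216n/G^2+1)=O(n/\Delta)$. There are fewer than $4L$ tests. ∎

*Proof of Theorem 5.* Let $K$ be the supremum of $n^*$ and of the indices of all search epochs. We divide the epochs into three groups.

*Irregular epochs.* Each index is used at most once, and each gap is at most $L$. An epoch $n$ that is not good makes only the epochs $n$ and $n+1$ irregular. By (7), the expected cost of all irregular epochs is at most
$$\sum_n\frac{3}{2^nLn^2}\cdot9L\,2^n=O(1).$$

*Regular epochs of index at most $K$.* An epoch begun by time $T$ has index at most $\bar n=\max(n_0,2\log_2T)$. Each stage starts at twice the last index of the previous one. The bounds of Lemma 10 therefore sum geometrically to $O(\frac L\Delta\min(K,\bar n))$.

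By Lemma 9, a rejection at an index $n>n^*$ requires that epoch $n-1$ or epoch $n$ is not good. By (7), this has probability at most $2^{-n}$. Hence
$$\mathbb E\min(K,\bar n)\le\min(2n^*,\bar n)+\sum_n2n\,2^{-n}=O\big(\log(L\min\{T,1/\xi\})\big).$$
Also, $K$ is almost surely finite when $\xi>0$.

*Regular epochs of index larger than $K$.* These are control epochs of the last stage, and their partition is final by Lemma 9(a). Steps 1 and 2 cost nothing. The couples of the leader carry the same parameters as those of $a^*$, so we may identify the test matchings with neighbors of $a^*$.

For $a\in\mathcal N$, let $Y_a(T)$ count the plays of $a$ in these epochs up to time $T$. At such a play $n\le\log_2T$, since step 1 is complete. The test has $G\ge P_k-u_a$ and $G\ge\xi^2\ge6\varepsilon_n$. Lemma 8 gives
$$Y_a(T)\le\frac{193\,P_k\log_2T}{(P_k-u_a)^2}.\tag{8}$$
By Lemma 2, $\sum_a\Delta_aY_a(T)\le193H(\theta)\log_2T\le280H(\theta)\log T$. This proves the finite-time bound.

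*The asymptotic constant.* Suppose $\theta_{2L-2}>0$, so that $\xi>0$. The first two groups then have bounded expected cost. Fix $a\in\mathcal N$ and $0<I<I_a$.

A test with matching $a$ has $(u,v)=(u_a,v_a)$ or $(v_a,u_a)$. In both cases, (1) and the monotonicity of $\mathrm{kl}$ give $\mathrm{kl}(u,u')+\mathrm{kl}(v,v')\ge I_a$ for all $u'\ge P_k$ and $v'\le P_{k+1}$. By compactness and lower semicontinuity, there is $\eta>0$ such that $Z\ge mI$ in a good epoch whenever $3\varepsilon_n$, $|\hat u-u|$ and $|\hat v-v|$ are all at most $\eta$.

By the strong law of large numbers, almost surely all but finitely many of the plays counted by $Y_a$ meet these conditions. Those made by time $T$ satisfy
$$mI<\beta(n,m)\le\log T+O(\log\log T),$$
because $n\le\log_2T$ and $m=O(\log T)$ by Lemma 8. Letting $I\uparrow I_a$ gives $\limsup Y_a(T)/\log T\le1/I_a$ almost surely. By (8) and the reverse Fatou lemma, the same bound holds for $\mathbb EY_a(T)$. It remains to multiply by $\Delta_a$ and sum over $\mathcal N$. ∎

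### 6.2. Lower bound

For an instance $\lambda$, write $\mathrm{KL}_a(\lambda)=\sum_{\{i,j\}\in a}\mathrm{kl}(\theta_i\theta_j,\lambda_i\lambda_j)$. The next lemma is the standard change of measure in dual form.

**Lemma 11 (Change of measure).** *Let $(\lambda^j)$ be finitely many instances, for each of which every optimal matching of $\theta$ is suboptimal. Let $\alpha_j\ge0$ and $A>0$ satisfy $\sum_j\alpha_j\mathrm{KL}_a(\lambda^j)\le A\Delta_a$ for all matchings $a$. Then every consistent algorithm has $\liminf R(T)/\log T\ge\sum_j\alpha_j/A$ on $\theta$.*

*Proof.* Let $T_a$ count the plays of $a$ in $T$ rounds. For any $[0,1]$-valued function $F$ of the history,
$$\sum_a\mathbb E_\theta[T_a]\,\mathrm{KL}_a(\lambda)\ge\mathrm{kl}(\mathbb E_\theta F,\mathbb E_\lambda F)$$
(Garivier et al., 2019). Take for $F$ the fraction of rounds spent on matchings optimal for $\theta$. Consistency gives $\mathbb E_\theta F\to1$ and $\mathbb E_{\lambda^j}F=o(T^{\eta-1})$ for all $\eta>0$. So the right side is at least $(1-o(1))\log T$ for each $\lambda^j$. Summing with weights $\alpha_j$ proves the lemma. ∎

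Under Assumption 1, $a^*$ is the only optimal matching, by Lemma 1. The alternatives below lie in $(0,1)^{2L}$, keep all means of $a^*$, and move two players $2l$ and $2l+1$ until they tie. Continuing the move slightly makes $a^*$ suboptimal, since exchanging these two players then gains $(\lambda_{2l-1}-\lambda_{2l+2})(\lambda_{2l+1}-\lambda_{2l})>0$. It keeps $\mathrm{KL}_{a^*}=0$ and changes the finitely many other divergences continuously. Lemma 11 therefore applies to these alternatives by passing to the limit.

*Proof of Theorem 6(a).* Let $\varphi_k=\theta_{2k+1}/\theta_{2k}$ for $k\in[L-1]$, and $\varphi_0=\varphi_L=0$. Fix $k\in[L]$ and write
$$s=\max(\varphi_{k-1},\varphi_k),\quad x=\theta_{2k-1},\quad y=\theta_{2k},\quad x^+=x/s,\quad y^-=sy,\quad\alpha_k=\frac{1-sy/x}{1-s}\ge1.$$
Let $\lambda^k$ be $\theta$ with $(x,y)$ replaced by $(x^+,y^-)$. Whenever these players exist, $x^+\le\theta_{2k-2}$ and $y^-\ge\theta_{2k+1}$, with at least one equality. Call $k$ *admissible* if $x^+<1$. Every $k\ge2$ is admissible.

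Let $k$ be admissible. If $a$ contains $\{2k-1,2k\}$, then $\mathrm{KL}_a(\lambda^k)=0$. Otherwise let $z$ be the larger parameter among the partners of $2k-1$ and $2k$ in $a$. Both modified means are at most $\theta_1$, so the upper bound on $\mathrm{kl}$ gives $(1-\theta_1)\mathrm{KL}_a(\lambda^k)\le2zx(1-s)^2/s$. Hence
$$(1-\theta_1)\,\alpha_k\mathrm{KL}_a(\lambda^k)\le2Q,\qquad Q=z\,(x-sy)\,\frac{1-s}{s}.$$
We now find a rectangle of area at least $Q$ on which $D_a\ge1$.

- If $z\le y^-$, then $Q\le(y-y^-)(x-y^-)$. Take $(y^-,y)\times(y^-,x)$. The couple of $2k-1$ covers both coordinates.
- If $z\ge x^+$, then $Q=(x^+-x)\,z\,(1-y/x^+)\le(x^+-x)(z-y)$. Take $(x,x^+)\times(y,z)$. The couple defining $z$ covers $(x,z)$, so it suffices to find a couple covering $(y,x^+)$. If $2k$ is paired with a player of $[2k-2]$, its couple does so. Otherwise $2k-1$ is paired within $[2k-2]$. By parity, another player of $[2k-2]$ is then paired outside $[2k-1]$, and that couple does so.

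In both cases no couple of $a^*$ covers the first coordinate, so $D_a\ge1$ on the rectangle. The first coordinate lies in an interval separating the $k$-th couple of $a^*$ from an adjacent one. Each point therefore belongs to at most two rectangles, and Lemma 1 gives
$$(1-\theta_1)\sum_{k\text{ admissible}}\alpha_k\mathrm{KL}_a(\lambda^k)\le4\iint D_a=8\Delta_a.\tag{9}$$

It remains to compare the weights with $H$. For $\varphi,t,t'\in[0,1]$ we have $1-\varphi tt'\le(1-\varphi t)+(1-\varphi t')$. Also, $s\mapsto(1-st)/(1-s)$ is nondecreasing. Taking $\varphi=\varphi_k$, $t=\theta_{2k}/\theta_{2k-1}$ and $t'=\theta_{2k+2}/\theta_{2k+1}$ yields $h_k\le\alpha_k+\alpha_{k+1}$.

If 1 is not admissible, then $\varphi_1\le\theta_1$, and we use instead $h_1\le1/(1-\theta_1)\le\alpha_2/(1-\theta_1)$. In all cases, Lemma 2 gives
$$H(\theta)\le\frac4{1-\theta_1}\sum_{k\text{ admissible}}\alpha_k.$$
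Lemma 11 and (9) conclude. ∎

*Proof of Theorem 6(b).* Let $J=\{k:\bar\theta_{2k}=\bar\theta_{2k+1}\}$ and $g_k=\theta_{2k}-\theta_{2k+1}$. For $F\subseteq J$, let $a_F$ be $a^*$ with $2k$ and $2k+1$ exchanged for all $k\in F$, and write $a_k=a_{\{k\}}$.

By Lemma 1, an optimal matching of $\bar\theta$ has, for each $k$, one couple covering exactly $(\bar\theta_{2k},\bar\theta_{2k-1})$. So the optimal matchings of $\bar\theta$ are the $a_F$, and all other gaps stay bounded away from zero as $\theta\to\bar\theta$. Expanding the products gives
$$\Delta_{a_F}=\sum_{k\in F}\Delta_{a_k}+\sum_{k:\,k,k+1\in F}g_kg_{k+1}\ge\sum_{k\in F}\Delta_{a_k}.$$

For $k\in J$, define $\lambda^k$ by multiplying $\theta_{2k+1},\theta_{2k+2},\dots,\theta_{2L}$ by the successive factors
$$\varphi_k^{-1},\ \varphi_k,\ \varphi_k,\ \varphi_k^{-1},\ \varphi_k^{-1},\ \varphi_k,\ \varphi_k,\ \dots$$
If $k\notin F$, no mean of $a_F$ changes. If $k\in F$, exactly two means change: that of the $k$-th couple is multiplied by $\varphi_k^{-1}$, and that of the next couple by $\varphi_k$. For $F=\{k\}$ they become $P_k$ and $P_{k+1}$, so the divergence is $I_{a_k}$.

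The limits of these two means do not depend on $F$. Moreover, $\mathrm{kl}(p,\varphi p)\sim\frac{p(1-\varphi)^2}{2(1-p)}$ as $\varphi\to1$, uniformly on compact subsets of $(0,1)$. Therefore
$$\mathrm{KL}_{a_F}(\lambda^k)=(1+o(1))\,I_{a_k}\mathbf 1\{k\in F\}.$$

Take $\alpha_k=\Delta_{a_k}/I_{a_k}$, which is of order $1/g_k$. Then $\sum_{k\in J}\alpha_k\mathrm{KL}_a(\lambda^k)\le(1+o(1))\Delta_a$ for every $a=a_F$. The inequality also holds for the other matchings, since its left side is $O(\max_{k\in J}g_k)$. Lemma 11 gives the lower bound $(1-o(1))\sum_{k\in J}\alpha_k$. This sum tends to infinity, while every other term of $C(\theta)$ is at most $2/\Delta_a$ and stays bounded. ∎

## 7. Examples

**A gain of order $L$.** Let $\theta_{2k-1}=2^{-k}$ and $\theta_{2k}=2^{-k-1}+2^k\eta$, with $\eta\to0$. Then $\Delta\sim3\eta/4$ and $C_{\rm RG}\sim\frac92(L-1)/\Delta$, whereas $C(\theta)\le4/\Delta$. Since $h_1$ is of order $1/\Delta$, Theorem 6 shows that the rate $\frac1\Delta\log T$ cannot be improved for any $L$.

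**Equal partners.** Let $\theta\in(0,1)^{2L}$ satisfy Assumption 1, with $\theta_{2k-1}=\theta_{2k}$ for all $k$. Then $H(\theta)=2(L-1)$. The optimal coefficient of $\log T$ lies between $(1-\theta_1)^2(L-1)/16$ and $4(L-1)$, however small the gaps or the parameters are.

**The abbreviated earlier bound.** Rodet and Gaudel summarize their sum as $O(L\Delta/\tilde\Delta^2)$, where $\tilde\Delta=\min_{a\in\mathcal N}(P_k-u_a)$. For
$$\theta=\big(\tfrac12+2g,\ \tfrac12+2g,\ \tfrac12+g,\ \tfrac12+g,\ \tfrac12,\ \tfrac14\big),\qquad 0<g\le\tfrac18,$$
we have $L\Delta/\tilde\Delta^2\le12$ but $h_2\ge1/(4g)$. By Theorem 6, no consistent algorithm satisfies the abbreviated bound with a universal constant. This is why we compare with the full sum.

**Vanishing parameters.** Let $\theta=(\frac12,\frac12,0,\dots,0)$, so that $\Delta=\frac14$. For $j\ge3$, let $\lambda^j$ be $\theta$ with $\theta_j$ raised to 1. The sum $\sum_j\mathrm{KL}_a(\lambda^j)$ equals $0$ if $\{1,2\}\in a$, and $2\log2$ otherwise. Lemma 11 gives $\liminf R(T)/\log T\ge(L-1)/(4\log2)$. So the condition $\theta_{2L-2}>0$ cannot be dropped from the second part of Theorem 5. On this instance, the first part gives the right coefficient of $\log T$ up to a universal factor.

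## 8. Conclusion

With positive parameters, rank-1 mono-partite matching has asymptotic regret at most $\frac4\Delta\log T$, whatever the number of players and with no strict order between couples. On strictly ordered instances in $(0,1)^{2L}$, the explicit constant $C(\theta)$ is within a factor $64/(1-\theta_1)^2$ of the best possible, and it is optimal in the small-gap limit of Theorem 6(b). We do not claim that $C(\theta)$ is optimal on each instance with ties, where several optimal matchings provide information at no cost. The additive term and the numerical constants of Theorem 5 have not been optimized.

## References

- Combes, R., Magureanu, S., and Proutière, A. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.
- Combes, R. and Proutière, A. Unimodal bandits: Regret lower bounds and optimal algorithms. *ICML*, 2014.
- Dong, K. and Ma, T. Asymptotic instance-optimal algorithms for interactive decision making. arXiv:2206.02326, 2022.
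- Garivier, A., Ménard, P., and Stoltz, G. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.
- Gauthier, C.-S., Gaudel, R., Fromont, E., and Lompo, B. A. Parametric graph for unimodal ranking bandit. *ICML*, 2021.
- Gauthier, C.-S., Gaudel, R., and Fromont, E. UniRank: Unimodal bandit algorithm for online ranking. *ICML*, 2022.
- Graves, T. L. and Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.
- Karnin, Z. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
- Komiyama, J., Honda, J., and Takeda, A. Position-based multiple-play bandit problem with unknown position bias. *NeurIPS*, 2017.
- Lattimore, T., Kveton, B., Li, S., and Szepesvári, C. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.
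- Rodet, M. and Gaudel, R. Unimodal mono-partite matching in a bandit setting. arXiv:2208.01511, 2022.
- Sentenac, F., Yi, J., Calauzènes, C., Perchet, V., and Vojnović, M. Pure exploration and regret minimization in matching bandits. *ICML*, 2021.
- Trinh, C., Kaufmann, E., Vernade, C., and Combes, R. Solving Bernoulli rank-one bandits with unimodal Thompson sampling. *ALT*, 2020.
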